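# The price of shape constraints in vector partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *shaped partition problem*, $n$ vectors in $d$-space are divided into $p$ parts so as to maximize a convex function of the part sums, and the list of part sizes must belong to a given set. When the sizes are unrestricted, Onn and Schulman proved that the associated polytope has $O(n^{d(p-1)-1})$ vertices. We show that this bound does not extend to the shaped problem: it fails by a power of $n$ for every fixed $d\ge2$ and $p\ge5$. For all fixed $d,p\ge2$ we construct shaped partition polytopes with $\Omega(n^{(d+1)(p-1)-\sqrt{8p}})$ vertices, using only bounds on the part sizes and one convex quadratic inequality. The upper bound $O(n^{(d+1)(p-1)-1})$ holds for every set of shapes, so the worst-case exponent is determined to within $\sqrt{8p}$. The same bounds hold for the number of evaluations of the objective needed to solve the problem. The construction stores the vertices of a lattice polytope, digit by digit, in the sizes of the parts.

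Mathematics Subject Classifications: 52B05, 52B20, 68Q17, 90C27

Keywords: shaped partition, partition polytope, convex maximization, lattice polytope, power diagram, lower bound, query complexity

## 1 Introduction

Let $A$ be a set of $n$ points in $\mathbb R^d$. An ordered partition $\pi=(\pi_1,\dots,\pi_p)$ of $A$ has a *shape* $|\pi|:=(|\pi_1|,\dots,|\pi_p|)$, and a $d\times p$ matrix $A^\pi$ whose $i$th column is the sum of the points of $\pi_i$. Given a set $\Lambda$ of shapes and a convex function $c$, the *shaped partition problem* asks for a partition that maximizes $c(A^\pi)$ subject to $|\pi|\in\Lambda$. Hwang, Onn and Rothblum (1999) studied the problem in this generality, with motivation from clustering, inventory and scheduling. The problem is *unrestricted* if $\Lambda$ contains every shape.

The convex hull of the admissible matrices $A^\pi$ is the *shaped partition polytope* $\mathcal P_A^\Lambda$. Let $v_{p,d}(n)$ be its largest possible number of vertices, and let $e_{p,d}(n)$ be the corresponding maximum over unrestricted instances. If $c$ is available only through an evaluation oracle, these numbers give the query complexities of the two problems up to constant factors. In all asymptotic statements $p$ and $d$ are fixed and $n$ grows.

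Hwang, Onn and Rothblum (1999) proved $v_{p,d}(n)=O(n^{d\binom p2})$ by counting separable partitions. Alon and Onn (1999) showed that for $d\ge3$ there can be that many separable partitions. For the unrestricted problem, Onn and Schulman (2001) used their signing zonotope to obtain the much smaller bound
$$e_{p,d}(n)=O(n^{d(p-1)-1}).$$
Shaped and unrestricted polytopes lie in the same affine space of dimension $d(p-1)$. It is therefore natural to ask whether the exponent $d(p-1)-1$ also holds under shape constraints.

The lower bounds known to us leave this possibility open. Aviran and Onn (2002) proved $e_{p,d}(n)=\Omega(n^{\lfloor (d-1)/2\rfloor p})$. Aviran, Lev-Tov, Onn and Rothblum (2002) proved $e_{2,d}(n)=\Theta(n^{d-1})$, and $e_{p,2}(n)=\Theta(n^p)$ for $p\ge3$. No unrestricted example can exceed the bound of Onn and Schulman. For two parts of equal size and $d\ge2$, the halving constructions of Tóth (2001) give $n^{d-1}e^{\Omega(\sqrt{\log n})}$ vertices, an excess smaller than any power of $n$.

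In this article we show that for $d\ge2$ and large $p$, shape constraints raise the exponent by almost $p$, which is the cost of a whole additional dimension. Our tool is Theorem 2.4, which converts lattice polytopes into shaped partition polytopes and contains the following statement.

**Theorem 1.1** *Let $d,p,m\ge2$, and let $k_1,\dots,k_s$ be positive integers with sum $p-1$. If the box $\prod_{b=1}^s[0,m^{k_b}-1]$ contains a lattice polytope with $q$ vertices, then for every $n\ge2(d+1)(p-1)m$,*
$$v_{p,d}(n)\ \ge\ 2^{-s}\,q\,m^{d(p-1)-s}.$$

The box has $m^{p-1}$ integer points for every $s$. Raising $s$ allows more of them to be in convex position, but each new dimension costs a factor $m$. Balancing these effects, we obtain the following results in Section 3.

**Corollary 3.1:** For fixed $d,p\ge2$, we have $v_{p,d}(n)=\Omega(n^{(d+1)(p-1)-\sqrt{8p}})$ and $v_{p,d}(n)=O(n^{(d+1)(p-1)-1})$.

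**Corollary 3.2:** For fixed $d\ge2$ and $p\ge5$, we have $v_{p,d}(n)=\Omega(n^{d(p-1)-1+(p-4)/3})$.

**Corollary 3.3:** The worst-case number of oracle queries needed for the shaped partition problem is $\Theta(v_{p,d}(n))$, for deterministic and for randomized algorithms.

In the plane, for instance, the worst case grows from $\Theta(n^p)$ vertices without shape constraints to $n^{3p-O(\sqrt p)}$ with them. The assumption $d\ge2$ is needed: Proposition 3.4 shows that on the line the exponent $d(p-1)-1$ is exact for the shaped problem.

The contribution lies in the lower bounds. The upper bound in Corollary 3.1 is the theorem of Onn and Schulman in dimension $d+1$, combined with a known description of optimal partitions by power diagrams. Borgwardt, Brieden and Gritzmann (2013) give a similar count, $O(n^{(d+1)p-1})$, for power diagrams. Two ingredients of our construction also have precedents. Placing small clusters of points across the walls of a subdivision is in the spirit of Alon and Onn (1999). Encoding the points of a parabola by their digits was used by Kortenkamp, Richter-Gebert, Sarangarajan and Ziegler (1997) to construct $0/1$-polytopes with large planar shadows. What we add is a configuration in which the two counts multiply, so that very many shapes each contribute $\Omega(n^{d(p-1)-s})$ vertices to a single polytope.

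We do not determine the exact exponent for $d\ge2$, and we leave three questions. Is a loss of order $\sqrt p$ from the exponent $(d+1)(p-1)$ necessary? Can the bound of Onn and Schulman be exceeded by a power of $n$ with three or four parts? Can it be so exceeded when $\Lambda$ is given by lower and upper bounds alone?

## 2 Extremal Partitions and Exposed Shapes

Throughout, $p\ge2$ and $k:=p-1$. The points of $A$ are distinct, parts may be empty, and $\pi(a)$ is the index of the part containing $a$. A *shape* is a vector of $p$ nonnegative integers with sum $n$. We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product of vectors or matrices. A *lattice polytope* is the convex hull of finitely many integer points; it need not be full-dimensional.

**Shaped Partition Polytope.** For a nonempty set $\Lambda$ of shapes, call $\pi$ *admissible* if $|\pi|\in\Lambda$, and put
$$\mathcal P_A^\Lambda\ :=\ \operatorname{conv}\{A^\pi:\ \pi\text{ admissible}\}\ \subset\ \mathbb R^{d\times p}.$$
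An admissible partition $\pi$ is *extremal* if $A^\pi$ is a vertex of this polytope.

**Score System.** A *score system* is a tuple $F=(f_1,\dots,f_p)$ of affine functions $f_i(a)=\langle C_i,a\rangle+w_i$ on $\mathbb R^d$. We also write $F=(C,w)$, where $C$ is the matrix with columns $C_i$. The system *induces* $\pi$ if $f_{\pi(a)}(a)>f_j(a)$ for all $a\in A$ and $j\ne\pi(a)$.

The total score of any partition is
$$\sum_{a\in A}f_{\pi(a)}(a)\ =\ \langle C,A^\pi\rangle+\langle w,|\pi|\rangle. \tag{1}$$
The first lemma is a form of a known fact; see Barnes, Hoffman and Rothblum (1992) and Aurenhammer, Hoffmann and Aronov (1998). We include its short proof.

**Lemma 2.1** *(i) If $(C,w)$ induces $\pi$, then $\langle C,A^{\bar\pi}\rangle<\langle C,A^\pi\rangle$ for every other partition $\bar\pi$ of the same shape. (ii) Every extremal partition is induced by some score system.*

*Proof.* An induced partition is the only partition of largest total score, so (i) follows from (1).

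For (ii), choose $C$ so that $A^\pi$ is the only maximizer of $\langle C,\cdot\rangle$ on $\mathcal P_A^\Lambda$. Form a digraph on $\{1,\dots,p\}$ that has, for each $a\in A$ and $j\ne\pi(a)$, an arc from $\pi(a)$ to $j$ of length $\langle C_{\pi(a)}-C_j,a\rangle$. Given a simple directed cycle, move the point of each of its arcs along that arc. The resulting partition $\bar\pi$ has the same shape as $\pi$. Each part on the cycle trades a point for a different point, so $A^{\bar\pi}\ne A^\pi$. Hence the length of the cycle, which is $\langle C,A^\pi-A^{\bar\pi}\rangle$, is positive.

Shorten all arcs by a number $\eta>0$ so small that every simple cycle remains positive. Let $w_j$ be the least length of a path ending at $j$, the empty path included. Then
$$w_j\ \le\ w_{\pi(a)}+\langle C_{\pi(a)}-C_j,a\rangle-\eta$$
for all $a$ and $j\ne\pi(a)$. Thus $(C,w)$ induces $\pi$. □

An induced partition need not be extremal, because it must also compete with partitions of other admissible shapes. We control this competition by concentrating the points near a few ties.

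**Frame.** A *pin* is a triple $\tau=(a_\tau,i_\tau,j_\tau)$ consisting of a point of $\mathbb R^d$ and two distinct part indices. A finite set $E$ of pins at distinct points is a *frame* if, for any real numbers $\theta_\tau$, some score system $G=(g_1,\dots,g_p)$ satisfies
$$g_{i_\tau}(a_\tau)-g_{j_\tau}(a_\tau)=\theta_\tau\qquad(\tau\in E). \tag{2}$$
A score system $F=(C,w)$ *fits* $E$ if for every $\tau\in E$ we have $C_{i_\tau}\ne C_{j_\tau}$ and
$$f_{i_\tau}(a_\tau)=f_{j_\tau}(a_\tau),\qquad f_l(a_\tau)<f_{i_\tau}(a_\tau)\quad\text{for } l\ne i_\tau,j_\tau .$$

**Exposed Shape.** Given $E$ and $\Lambda$, a shape $\lambda\in\Lambda$ is *exposed* if some score system $(C,w)$ that fits $E$ satisfies $\langle w,\lambda\rangle<\langle w,\mu\rangle$ for all $\mu\in\Lambda\setminus\{\lambda\}$. We call such a system a *witness* for $\lambda$.

Now give the pins positive integer multiplicities $n_\tau$ with sum $n$. A *split* is an integer vector $x=(x_\tau)$ with $0\le x_\tau\le n_\tau$. Its shape is obtained by letting each pin $\tau$ contribute $x_\tau$ to part $i_\tau$ and $n_\tau-x_\tau$ to part $j_\tau$.

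**Lemma 2.2** *For every frame with multiplicities of sum $n$ and every nonempty set $\Lambda$ of shapes, there is a set $A$ of $n$ rational points in general position such that $\mathcal P_A^\Lambda$ has at least as many vertices as there are splits of exposed shape.*

*Proof.* Fix one witness for each exposed shape. Choose a nonzero vector $u$ that is not orthogonal to any of the finitely many vectors $C_{i_\tau}-C_{j_\tau}$ arising from these witnesses. Let $A(\varepsilon)$ consist of the points
$$a_{\tau,h}:=a_\tau+\varepsilon hu\qquad(\tau\in E,\ 1\le h\le n_\tau),$$
which are distinct for small $\varepsilon>0$. We regard partitions as partitions of the labels $(\tau,h)$. Then $A(\varepsilon)^\pi$ is defined, and (1) holds, also for $\varepsilon=0$.

Let $x$ be a split of exposed shape $\lambda$, with witness $F=(C,w)$. Put $\alpha_\tau:=\langle C_{i_\tau}-C_{j_\tau},u\rangle\ne0$. Choose $\theta_\tau$ so that $h\alpha_\tau+\theta_\tau$ is positive for exactly $x_\tau$ of the values $h=1,\dots,n_\tau$ and negative for the others. Let $\pi$ put $(\tau,h)$ in part $i_\tau$ in the first case and in part $j_\tau$ in the second. Then $|\pi|=\lambda$.

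Let $G=(C',w')$ satisfy (2) for these $\theta_\tau$. We claim that, for all small $\varepsilon>0$,
$$\langle C+\varepsilon C',A(\varepsilon)^{\bar\pi}\rangle\ <\ \langle C+\varepsilon C',A(\varepsilon)^\pi\rangle\qquad\text{for every admissible }\bar\pi\ne\pi. \tag{3}$$

Suppose first that $|\bar\pi|=\lambda$. In the system $F+\varepsilon G$, the score of part $i_\tau$ at $a_{\tau,h}$ minus the score of part $j_\tau$ is
$$\varepsilon(h\alpha_\tau+\theta_\tau)+O(\varepsilon^2).$$
Since $F$ fits $E$, all other scores at this point are smaller than these two when $\varepsilon$ is small. So $F+\varepsilon G$ induces $\pi$, and (3) follows from Lemma 2.1(i).

Suppose next that $|\bar\pi|=\mu\ne\lambda$. At $\varepsilon=0$, the partition $\pi$ assigns every point to a part of largest $F$-score. By (1) and the choice of $F$,
$$\langle C,A(0)^{\bar\pi}\rangle\ \le\ \langle C,A(0)^\pi\rangle+\langle w,\lambda-\mu\rangle\ <\ \langle C,A(0)^\pi\rangle .$$
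In this case (3) follows by continuity, and the claim is proved.

There are finitely many splits, so one $\varepsilon>0$ serves for all of them. The finitely many strict inequalities (3) survive a small perturbation of $A(\varepsilon)$ to a rational set $A$ in general position. Thus each split of exposed shape yields a partition $\pi$ such that $A^\pi$ is a vertex and no other admissible partition has the same matrix. Different splits yield different partitions, and hence different vertices. □

Each additional pin increases the number of splits but restricts the fitting systems. We next construct a frame with $(d+1)k-s$ pins that still lets $w$ range over a prescribed cone of dimension $s$.

**Proposition 2.3** *Let $d\ge2$, divide $\{1,\dots,k\}$ into nonempty intervals $I_1,\dots,I_s$, and let $\beta_1,\dots,\beta_k>0$. There is a frame consisting of*

- *$d$ wall pins of the form $(a,i,p)$ for each $i\le k$, and*
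- *one link pin of the form $(a,i,i+1)$ whenever $i$ and $i+1$ lie in the same interval,*

*such that for all $t_1,\dots,t_s>0$ some fitting score system has $w_p=0$ and $w_i=-t_b\beta_i$ for all $b$ and $i\in I_b$.*

*Proof.* For $1\le i\le k$ define an affine function on $\mathbb R^d$ by
$$\varphi_i(\xi_1,\dots,\xi_d)\ :=\ \frac{\beta_i}{i^2}\,(2i\xi_1-\xi_2-i^2).$$
Then $\varphi_i(0)=-\beta_i$, and the gradients of any two of these functions are linearly independent.

At the point $(i,i^2,0,\dots,0)$, the value of $\varphi_j$ is a positive multiple of $-(j-i)^2$. So near this point we can choose $d$ affinely independent points on the hyperplane $\varphi_i=0$ at which every $\varphi_j$ with $j\ne i$ is negative. These carry the wall pins of $i$.

At the point $(i+\frac12,i^2+i,0,\dots,0)$, the value of $\varphi_j$ is a positive multiple of $-(j-i)(j-i-1)$. It is zero for $j=i,i+1$ and negative otherwise. By independence of the two gradients, there is a nearby point at which $\varphi_i=\varphi_{i+1}>0$ and every other $\varphi_j$ is negative. If $i$ and $i+1$ lie in the same interval, we put their link pin there. The signs of the $\varphi_j$ show that all chosen points are distinct.

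Given $t_1,\dots,t_s>0$, put $f_p:=0$ and $f_i:=t_b\varphi_i$ for $i\in I_b$. At a wall pin of $i$ we have $f_i=f_p=0$, and the other scores are negative. At a link pin we have $f_i=f_{i+1}>0$, since both functions are scaled by the same $t_b$, and the other scores are at most zero. The gradients of $f_1,\dots,f_p$ are distinct. So the system fits, and its constant terms are as required.

It remains to solve (2). Put $g_p:=0$ and define $g_1,\dots,g_k$ in this order. The equations prescribe $g_i$ at the $d$ wall pins of $i$. If $i-1$ and $i$ have a link pin, they also prescribe $g_i$ there, in terms of the function $g_{i-1}$ already defined. That pin is off the hyperplane $\varphi_i=0$. So the values are prescribed at affinely independent points, and a suitable affine function $g_i$ exists. □

We now take the $\beta_i$ to be powers of $m$, so that the part sizes in each interval become the digits of one large integer. The resulting statement includes Theorem 1.1.

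**Theorem 2.4** *Let $d,m\ge2$, let $k_1,\dots,k_s$ be positive integers with sum $k=p-1$, and let $n\ge2(d+1)km$. Let $Q$ be a lattice polytope with $q$ vertices in the box $B:=\prod_{b=1}^s[0,m^{k_b}-1]$. Let $\Lambda_0$ be the set of shapes satisfying*
$$(d+1)m\ \le\ \lambda_i\ <\ (d+2)m\qquad(1\le i\le k).$$
*Then there are a set $A$ of $n$ rational points in general position in $\mathbb R^d$, and an affine map $T$ taking $\Lambda_0$ bijectively onto $B\cap\mathbb Z^s$, such that for*
$$\Lambda:=\{\lambda\in\Lambda_0:\ T(\lambda)\in Q\}$$
*the polytope $\mathcal P_A^\Lambda$ has at least $2^{-s}q\,m^{dk-s}$ vertices.*

*Proof.* Every vertex of $Q$ is the only maximizer on $Q$ of some functional $\langle t,\cdot\rangle$ with all $t_b\ne0$. One sign pattern of $t$ serves at least $2^{-s}q$ vertices; call these vertices *good*. The reflections $y_b\mapsto m^{k_b}-1-y_b$ preserve $B\cap\mathbb Z^s$ and can be absorbed into $T$. We may therefore assume that all signs in this pattern are positive.

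Divide $\{1,\dots,k\}$ into intervals with $|I_b|=k_b$. As $i$ runs through $I_b$, let $\beta_i$ run through $1,m,\dots,m^{k_b-1}$. Define
$$T(\lambda)_b\ :=\ \sum_{i\in I_b}\beta_i\bigl(\lambda_i-(d+1)m\bigr).$$
Since $(d+2)km\le n$, every choice of $\lambda_1,\dots,\lambda_k$ in the stated range extends uniquely to a shape. By uniqueness of expansions in base $m$, the map $T$ is a bijection from $\Lambda_0$ to $B\cap\mathbb Z^s$.

Take the frame of Proposition 2.3. Let $y$ be a good vertex with positive functional $t$, and let $\lambda\in\Lambda$ satisfy $T(\lambda)=y$. The fitting system that the proposition provides for $t$ satisfies
$$\langle w,\mu-\lambda\rangle\ =\ \langle t,\,y-T(\mu)\rangle\ >\ 0\qquad(\mu\in\Lambda\setminus\{\lambda\}).$$
Hence $\lambda$ is exposed, and there are at least $2^{-s}q$ exposed shapes.

For each $i\le k$, designate one wall pin of $i$ as its *main* pin, and call all other pins *free*. There are $(d-1)k+(k-s)=dk-s$ free pins. Give each free pin multiplicity $m$. Give each main pin multiplicity at least $(d+2)m$, in such a way that the total is $n$. This is possible because
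$$(dk-s)m+(d+2)km\ \le\ 2(d+1)km\ \le\ n .$$

Fix an exposed shape $\lambda$, and choose $x_\tau\in\{0,\dots,m\}$ arbitrarily at the free pins. A part $i\le k$ belongs to $d-1$ free wall pins and at most two link pins, so it has received between $0$ and $(d+1)m$ points. The number it still needs in order to reach $\lambda_i$ lies between $0$ and $(d+2)m$, and its main pin can supply exactly that number. The remaining points of the main pins go to part $p$, which then has size $\lambda_p$.

Thus every exposed shape is the shape of $(m+1)^{dk-s}$ splits. Lemma 2.2 completes the proof. □

The following planar instance of the construction already exceeds the unrestricted bound.

**Example 2.5** Let $d=2$, $p=7$ and $n=36m$ with $m\ge2$. Use the intervals $\{1,2\}$ and $\{3,4,5,6\}$. The frame has twelve wall pins and four link pins, and ten of these pins are free. Put $z_i:=\lambda_i-3m$, and let $\Lambda$ consist of the shapes with $0\le z_1,\dots,z_6<m$ and
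$$(z_1+mz_2)^2+(z_3+mz_4+m^2z_5+m^3z_6)\ \le\ m^4-1 .$$
Denote the two expressions in parentheses by $y_1$ and $y_2$. For each $y_1\in\{1,\dots,m^2-1\}$, exactly one shape attains equality. It is exposed, by the choice $t=(2y_1,1)$. For the set $A$ given by Lemma 2.2, the polytope $\mathcal P_A^\Lambda$ therefore has at least
$$(m^2-1)(m+1)^{10}\ \ge\ (n/36)^{12}$$
vertices. The bound of Onn and Schulman for these parameters is $O(n^{11})$, and the true unrestricted maximum is $\Theta(n^7)$.

## 3 Consequences

We apply Theorem 2.4 first to the integer points of a paraboloid and then to a lattice polygon. In both applications $m:=\lfloor n/(2(d+1)k)\rfloor=\Theta(n)$.

**Corollary 3.1** *For every fixed $d\ge2$ and $p\ge2$,*
$$v_{p,d}(n)=\Omega\bigl(n^{(d+1)(p-1)-\sqrt{8p}}\bigr)\qquad\text{and}\qquad v_{p,d}(n)=O\bigl(n^{(d+1)(p-1)-1}\bigr).$$
*The lower bound holds for rational points in general position, with $\Lambda$ defined by bounds on the part sizes and one convex quadratic inequality.*

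*Proof.* For the upper bound we use Lemma 2.1 and Corollary 3.1 of Onn and Schulman (2001). In our terms they say that $n$ nonzero points in $\mathbb R^D$ have $O(n^{D(p-1)-1})$ partitions induced by score systems with $w=0$. By our Lemma 2.1(ii), each extremal partition of $A$ is induced by affine functions on $\mathbb R^d$. These are linear functions of the nonzero points $(a,1)\in\mathbb R^{d+1}$. Taking $D=d+1$ gives the bound.

For the lower bound with $p=2$, apply Theorem 2.4 with $s=1$ and $Q=B$. This gives $\Omega(n^{d-1})$ vertices, which is more than claimed.

Now let $k\ge2$, and let $r$ be an integer with $1\le r\le k/2$. Put $s:=\lceil k/r\rceil-1$ and $k_s:=2r$. Write $k-2r$ as a sum of $s-1$ positive integers $k_1,\dots,k_{s-1}$, each at most $r$. Let $Q$ be the convex hull of the integer points of $B$ that satisfy
$$y_1^2+\dots+y_{s-1}^2\ \le\ y_s. \tag{4}$$
The set $\Lambda$ of Theorem 2.4 then consists of the $\lambda\in\Lambda_0$ for which $T(\lambda)$ satisfies (4). This is one convex quadratic inequality in $\lambda$.

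Every integer point of $B$ attaining equality in (4) is a vertex of $Q$, since the left side is strictly convex in $y_1,\dots,y_{s-1}$. Any integers $0\le y_b<m^{k_b}/s$, for $b<s$, extend to such a point, because their squares sum to less than $m^{2r}$. Hence $q=\Omega(m^{k-2r})$, and Theorem 2.4 gives
$$v_{p,d}(n)\ =\ \Omega\bigl(n^{(d+1)k+1-2r-\lceil k/r\rceil}\bigr). \tag{5}$$

Choose $r\ge1$ with $2r(r-1)<k\le2r(r+1)$. As $k\ge2$, this $r$ satisfies $r\le k/2$. Also $|k/r-2r|\le2$, so
$$(2r+k/r)^2\ =\ 8k+(k/r-2r)^2\ \le\ 8k+4\ <\ 8p .$$
Since $\lceil k/r\rceil-1<k/r$, the exponent in (5) exceeds $(d+1)k-\sqrt{8p}$. □

No other choice of lattice polytope in Theorem 1.1 improves this exponent by more than an absolute constant. Andrews (1963) proved that a full-dimensional lattice polytope of volume $V$ in $\mathbb R^s$, for fixed $s\ge2$, has $O(V^{(s-1)/(s+1)})$ vertices. Thus $q=O(m^{k(s-1)/(s+1)})$; if $Q$ is not full-dimensional, first project it injectively to a coordinate subspace of its own dimension. The exponent supplied by Theorem 1.1 is therefore at most
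$$(d+1)k+1-(s+1)-\frac{2k}{s+1}\ \le\ (d+1)k+1-\sqrt{8k}.$$
This is a limit on Theorem 1.1, and not an upper bound on $v_{p,d}(n)$.

For small $p$ it is better to use the lattice polygons of Jarník (1926).

**Corollary 3.2** *For every fixed $d\ge2$ and $p\ge5$,*
$$v_{p,d}(n)=\Omega\bigl(n^{d(p-1)-1+(p-4)/3}\bigr).$$

*Proof.* Take $s=2$, $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$. Since $k\ge4$, both exceed $k/3$. Put $L_b:=\lfloor\frac12m^{k_b-k/3}\rfloor$, so that $L_1L_2=\Theta(m^{k/3})$. The number of vectors with coprime entries in $\{1,\dots,L_1\}\times\{1,\dots,L_2\}$ is at least
$$L_1L_2\Bigl(1-\sum_{j\ge2}j^{-2}\Bigr)\ \ge\ \frac{L_1L_2}{3}.$$
These vectors have distinct slopes. If they are listed by increasing slope, their partial sums are the vertices of a convex lattice polygon $Q$. The $b$th coordinate of each partial sum is at most $L_1L_2\cdot L_b\le m^{k_b}/8$, so $Q\subset B$. Theorem 2.4 gives $\Omega(n^{dk-2+k/3})$ vertices, as claimed. □

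We turn to the optimization problem. An algorithm receives $A$ and $\Lambda$ explicitly and may compute without limit. It learns about the convex objective $c:\mathbb R^{d\times p}\to\mathbb R$ only by requesting values, which it may do at arbitrary matrices. The link between vertices and queries was noted by Onn and Schulman (2001). We prove it in a form that covers this model.

**Corollary 3.3** *The shaped partition problem can be solved with $v_{p,d}(n)$ queries. Every algorithm that solves it with probability at least $2/3$ on each instance needs at least $\frac23v_{p,d}(n)-1$ queries in the worst case. In particular, the bounds of Corollaries 3.1 and 3.2 hold, under the same assumptions on $d$ and $p$, for the deterministic and the randomized query complexity.*

*Proof.* A convex function attains its maximum over a polytope at a vertex, so it suffices to query the vertices.

For the lower bound, let $P=\mathcal P_A^\Lambda$ have $v:=v_{p,d}(n)$ vertices, and let $c_0$ be the Euclidean distance to $P$. For each vertex $X$, choose an affine function $\ell_X$, with gradient of norm at most $1$, that vanishes at $X$ and is negative on the rest of $P$. Choose $\delta>0$ so small that the caps
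$$U_X:=\{Z\in P:\ \ell_X(Z)>-\delta\}$$
are pairwise disjoint, and $U_X$ contains no matrix of an admissible partition other than $X$. The function $c_X:=\max\{c_0,\ell_X+\delta\}$ is convex. An admissible partition $\pi$ is optimal for it exactly when $A^\pi=X$.

Suppose that $c_X(Z)\ne c_0(Z)$, and let $Z'$ be the point of $P$ nearest to $Z$. Then
$$c_0(Z)\ <\ \ell_X(Z)+\delta\ \le\ \ell_X(Z')+c_0(Z)+\delta,$$
so $Z'\in U_X$. Hence each query distinguishes at most one of the functions $c_X$ from $c_0$.

A deterministic algorithm making at most $N$ queries therefore behaves on all but $N$ of the functions $c_X$ as it does on $c_0$. Its output on $c_0$ is optimal for at most one $c_X$. So it succeeds on at most $N+1$ of these $v$ functions. Averaging over the random choices of a randomized algorithm gives $N+1\ge2v/3$. □

Proposition 2.3 needs two dimensions. The last result shows that this restriction belongs to the problem itself, since for $d=1$ shape constraints cannot raise the exponent above $d(p-1)-1$.

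**Proposition 3.4** *For every fixed $p\ge2$, we have $v_{p,1}(n)=\Theta(n^{p-2})$.*

*Proof.* By Lemma 2.1(ii), the parts of an extremal partition of $A\subset\mathbb R$ lie in disjoint intervals. Fix one of the $p!$ left-to-right orders of the parts, placing empty parts arbitrarily. Let $\sigma_i$ be the sum of all points in the first $i$ parts of this order. Then $A^\pi$ is an injective affine function of $(\sigma_1,\dots,\sigma_k)$, and each $\sigma_i$ is one of the at most $n+1$ initial sums of the sorted set $A$. A line contains at most two vertices of a polytope, so each choice of $\sigma_1,\dots,\sigma_{k-1}$ accounts for at most two vertices. Thus $v_{p,1}(n)\le2\,p!\,(n+1)^{p-2}$.

For the lower bound, let $A:=\{\sqrt j-\sqrt{j-1}:1\le j\le n\}$. The $j$ largest elements of $A$ have sum $\sqrt j$. Let $\Lambda$ consist of the shapes whose partial sums $x_i:=\lambda_1+\dots+\lambda_i$ satisfy $x_1\ge1$ and $x_1+\dots+x_k=n$. These shapes correspond to the partitions of the integer $n$ into $k$ positive summands, so there are $\Theta(n^{p-2})$ of them.

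Fix such a shape, with partial sums $x_i$. Consider any admissible partition, let $x_i'$ be the partial sums of its shape, and let $\sigma_i$ be the sum of the points in its parts $1,\dots,i$. By the Cauchy–Schwarz inequality,
$$\sum_{i=1}^k\sqrt{x_i}\,\sigma_i\ \le\ \sum_{i=1}^k\sqrt{x_ix_i'}\ \le\ n .$$
Equality holds throughout exactly when $x'=x$ and the parts are filled with the elements of $A$ in decreasing order. The left side is a linear functional of $A^\pi$. So every shape in $\Lambda$ contributes a different vertex. □
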